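# Stochastic Graphical Bandits with Heavy-Tailed Rewards and a Common Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heavy-tailed graphical bandits in which every reward in a round is shifted by the same arbitrary number. The unshifted rewards have bounded central moments of order $p\in(1,2]$, and only differences inside the observed neighborhood are informative. On a connected graph of diameter at least three, adding up robust estimates of these differences gives regret $T^{p/(2p-1)}$. We show that independence across arms improves this rate, for $p<2$, exactly when the graph has no leaf. The minimax exponent is then $\max\{1/p,2/3\}$, so for $p\le3/2$ the shock does not affect it at all. Three-wise independence is enough. Under pairwise independence, a further exponent $\max\{1/p,\,3p/(5p-1)\}$ appears, depending on how the neighborhoods overlap. We determine the minimax rate for every undirected graph and every order of independence, with no logarithmic gap in $T$. For independent arms, we also determine the dependence on the graph up to a factor $(\log K)^{2/3}$, once $T$ exceeds a polynomial in the number $K$ of arms.

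## 1 INTRODUCTION

In a multi-armed bandit, a player repeatedly picks one of $K$ arms and competes with the arm of largest mean. Graphical bandits [Mannor and Shamir, 2011, Caron et al., 2012] add side observations: a pull also shows the rewards of adjacent arms in a feedback graph. With financial markets among their motivations, Gou et al. [2023] studied this model when rewards have only moments of order $1+\epsilon$. They favor bounds in terms of central moments, because such bounds are unchanged when all rewards are shifted together.

In a market, however, the common shift changes every day and may be far larger than the differences between assets. A fluctuating shift enters the central moments, and those bounds deteriorate without limit. The feedback graph offers a remedy, since the shift cancels between rewards seen in the same round. But two distant arms must then be compared through intermediate arms, which can be both expensive to pull and heavy-tailed. This raises the following question.

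*Must the player pay for the heavy tails of the arms through which a comparison passes?*

In this paper we answer the question for every undirected graph. The main idea is to carry across the graph a substitute for the mean that can be estimated at the Gaussian rate. The heavy-tailed correction is estimated only at the two ends, where pulls are cheap. This correction requires three simultaneous observations, which a leaf cannot supply. Our contributions are as follows.

- We determine the minimax regret exponent for every graph and every order of independence across arms (Table 1).
- For independent arms, we give nearly matching bounds in terms of three graph parameters: the independence number, an optimized effective resistance, and a covering number of the neighbors of leaves.
- We separate pairwise from three-wise independence by a tight exponent. The lower bound uses two pairwise independent laws that differ in their means but have identical joint laws of differences on a neighborhood.

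**Table 1:** Exponent of $T$ in the minimax regret, with $p=1+\epsilon$. "Linked" is defined in Definition 1. Without a shock, the exponent is $1/p$ throughout.

| Type | Graph | Arbitrary dependence | Pairwise independence | Three-wise or full independence |
|---|---|---|---|---|
| 1 | diameter $\le2$ | $\frac1p$ | $\frac1p$ | $\frac1p$ |
| 2 | diameter $\ge3$, linked | $\frac p{2p-1}$ | $\max\{\frac1p,\frac23\}$ | $\max\{\frac1p,\frac23\}$ |
| 3 | connected, not linked, no leaf | $\frac p{2p-1}$ | $\max\{\frac1p,\frac{3p}{5p-1}\}$ | $\max\{\frac1p,\frac23\}$ |
| 4 | connected, diameter $\ge3$, has a leaf | $\frac p{2p-1}$ | $\frac p{2p-1}$ | $\frac p{2p-1}$ |
| 5 | disconnected | $1$ | $1$ | $1$ |

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 PROBLEM SETUP AND DEFINITIONS

Let $G=(V,E)$ be an undirected graph with $K\ge3$ vertices and independence number $\alpha$. The set $N(u)$ consists of $u$ and its neighbors. Fix $\epsilon\in(0,1]$, and put $p=1+\epsilon$ and $q=p/(p-1)\ge2$. At round $t$, the player pulls an arm $I_t$ and observes
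$$X_{j,t}=Y_{j,t}+Z_t\qquad(j\in N(I_t)).$$
The shocks $Z_t$ are arbitrary unknown real numbers. The vectors $Y_t\in\mathbb R^V$ are i.i.d. with an unknown law $P$ satisfying
$$\mu_i:=\mathbb EY_i\in[0,1],\qquad \mathbb E|Y_i-\mu_i|^p\le1 .$$

Let $\mathcal P_\kappa$ be the class of such laws under which any $\kappa$ coordinates are independent. Thus $\kappa=1$ allows arbitrary dependence, and $\kappa=K$ means full independence. With $\Delta_u=\max_i\mu_i-\mu_u$, the minimax regret is
$$R^*_\kappa(G,T)=\inf_{\text{policy}}\ \sup_{P\in\mathcal P_\kappa,\ (Z_t)}\ \mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
The policy knows $G,\epsilon,\kappa$ and $T$. The symbols $\lesssim,\gtrsim$ hide constants depending only on $\epsilon$. A subscript $G$ allows dependence on the graph as well.

**Definition 1** *Vertices $i,j$ are far if $N(i)\cap N(j)=\emptyset$, that is, if their distance is at least three. The overlap graph joins $u,u'$ whenever $|N(u)\cap N(u')|\ge3$. We call $G$ linked if every far pair lies in one component of the overlap graph. A leaf is a vertex of degree one, and its neighbor is called a support.*

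In a connected graph of diameter at least three, no support is adjacent to all other vertices, so every leaf is far from some vertex. A leaf is also isolated in the overlap graph. Hence graphs of Type 4 are not linked. Disconnected graphs are not linked either, so the five types partition all graphs.

**Definition 2** *Let $G$ be connected. For $f\in\mathbb R^V$, put $\mathcal E_u(f)=\min_c\sum_{j\in N(u)}(f_j-c)^2$. For $S\subseteq V$, let $\rho(S)$ be the minimum of $\sum_uw_u$ over $w\ge0$ such that*
$$(f_i-f_j)^2\le\sum_uw_u\mathcal E_u(f)\tag{1}$$
*for all $i,j\in S$ and all $f$ that satisfy $\mathcal E_u(f)=0$ for every $u\in S$. Set $\rho=\max_S\rho(S)$.*

*Let $\ell$ be the minimum of $\sum_uw_u$ over $w\ge0$ such that $\sum_{u\in N(k)}w_u\ge1$ for every support $k$.*

In electrical terms, $\rho(S)$ is the conductance one must buy to bring all effective resistances within $S$ down to one, when conductance at $S$ is free. The number $\ell$ is zero exactly when there is no leaf.

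### 2.2 GRAPHICAL AND HEAVY-TAILED BANDITS

Bubeck et al. [2013] established the exponent $1/p$ for heavy-tailed bandits. Cohen et al. [2016] combined arm elimination with sampling from independent sets, and Gou et al. [2023] extended that approach to heavy tails. We use the same sampling idea, with confidence levels that vary between epochs as in Auer and Ortner [2010].

Alon et al. [2015] classified feedback graphs with bounded losses by the exponents $1/2$, $2/3$ and $1$. Chen et al. [2021] refined the intermediate case using fractional domination. The same three exponents govern nontrivial finite-action linear partial monitoring with sub-Gaussian noise, including dueling feedback on a graph [Kirschner et al., 2023]. The arbitrary-dependence column of Table 1 is the expected heavy-tailed analogue of that classification and serves as our baseline. The new phenomena are in the other two columns, and they disappear at $p=2$.

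### 2.3 COMMON SHOCKS

Krishnamurthy et al. [2018] allow a bounded common confounder, and Kirschner and Krause [2021] also allow one with bounded increments. Their bounds grow with these quantities. Gerchinovitz and Lattimore [2016] show that one observation per round cannot exploit a small range of losses within a round, and we borrow the device of common Gaussian noise from such lower bounds. Two freely chosen observations do cancel a common baseline [Thune and Seldin, 2018, Eldowa et al., 2026]. In our setting the graph dictates which arms are seen together.

Our correction step builds on the lemma of Kotlarski [1967]. It says that the differences of three independent variables determine their laws up to a common shift, provided the characteristic functions do not vanish. Li and Vuong [1998] turned this into a plug-in estimator, and Franguridi and Moon [2025] apply the lemma repeatedly to identify network models. Jochmans and Weidner [2019] relate the variance of fixed-effect estimates to graph Laplacians. To our knowledge, earlier work does not use these tools to avoid heavy-tailed sampling costs, nor does it quantify the loss under pairwise independence.

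## 3 MAIN RESULTS

We first construct the estimators, and then give the algorithm and its guarantees. Proofs are in the supplementary material after the references.

### 3.1 TRANSPORT AND LOCAL CORRECTION

All our estimators use only differences within a round, so the shock has no effect on them. For independent centered real variables, von Bahr and Esseen [1965] proved that $\mathbb E|\sum W_t|^p\le2\sum\mathbb E|W_t|^p$. Hence the average $\bar W$ of $n$ copies of a real or complex variable with $\mathbb E|W|^p\lesssim1$ satisfies
$$\mathbb E|\bar W-\mathbb EW|\lesssim n^{-1/q}.\tag{2}$$
In particular, $n$ pulls of $u$ estimate $\mu_i-\mu_j$ at this rate for all $i,j\in N(u)$.

Now assume $\kappa\ge2$, and write $\iota=\sqrt{-1}$. Let $\varphi_i(s)=\mathbb Ee^{\iota sY_i}$ and $\varphi_{ij}(s)=\mathbb Ee^{\iota s(Y_i-Y_j)}$. Since $\mathbb E|Y_i|\le2$ and $\mathbb E|Y_i-Y_j|\le3$,
$$|\varphi_i(s)-1|\le\tfrac14,\qquad|\varphi_{ij}(s)-1|\le\tfrac38\qquad(0\le s\le\tfrac18).\tag{3}$$
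The phases $\psi_i=\operatorname{Arg}\varphi_i$ therefore satisfy $\operatorname{Arg}\varphi_{ij}=\psi_i-\psi_j$. For a frequency $\lambda\in(0,1/16]$, we split the mean as
$$\mu_i=\theta_i+b_i,\qquad\theta_i=\frac{8\psi_i(\lambda)-\psi_i(2\lambda)}{6\lambda}.$$
The use of two frequencies is a Richardson extrapolation, needed only when $\kappa=2$.

Given $n$ pulls of $u$ and $i,j\in N(u)$, let $\widehat\varphi_{ij}(s)$ be the average of $e^{\iota s(X_i-X_j)}$, projected onto the disc $\mathbb D=\{z:|z-1|\le1/2\}$. For $j\in N(u)\setminus\{u\}$, define
$$\widehat\theta_{ju}=\frac{8\operatorname{Arg}\widehat\varphi_{ju}(\lambda)-\operatorname{Arg}\widehat\varphi_{ju}(2\lambda)}{6\lambda}.$$

**Proposition 1** *Let $\kappa\ge2$.*

*(a) $\mathbb E|\widehat\theta_{ju}-(\theta_j-\theta_u)|\lesssim\lambda^{p/2-1}n^{-1/2}$.*

*(b) If $\lambda=1/16$ and $a\in\mathbb R^{N(u)}$ has sum zero, then*
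$$\sum_{j\ne u}a_j\widehat\theta_{ju}-\sum_ja_j\theta_j=\zeta+\zeta',$$
*where $\mathbb E\zeta=0$, $\mathbb E\zeta^2\lesssim\|a\|_2^2/n$ and $\mathbb E|\zeta'|\lesssim\|a\|_1/n$.*

To estimate the correction $b_i$, take distinct $i,j,k\in N(u)$ and set
$$\widehat J(s)=\operatorname{Re}\frac{\frac1n\sum_t(X_{i,t}-X_{k,t})\,e^{\iota s(X_{i,t}-X_{j,t})}}{\widehat\varphi_{ij}(s)},\qquad
\widehat b_i=\widehat J(0)-\frac1{3\lambda}\int_0^\lambda\big(4\widehat J(s)-\widehat J(2s)\big)\,ds .$$

**Proposition 2** *If $\kappa\ge3$, then $\mathbb E|\widehat b_i-b_i|\lesssim n^{-1/q}$. If $\kappa=2$, then $\mathbb E|\widehat b_i-b_i|\lesssim n^{-1/q}+\lambda^{2p-1}$.*

On linked graphs there is a simpler substitute for the mean. For a triple $A$ of arms, let $m_A$ be the median of $(Y_a)_{a\in A}$. At least two of these three values have absolute value at least $|m_A|$. Pairwise independence therefore gives
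$$\mathbb Em_A^2\le\sum_{\{a,b\}\subset A}\mathbb E|Y_a|\,\mathbb E|Y_b|\le12.\tag{4}$$

### 3.2 ELIMINATION UNDER A COMMON SHOCK

A *comparison routine* takes a set $S$ and an accuracy $\eta\le1/2$, and makes a list of pulls determined by $(S,\eta)$. It returns estimates satisfying
$$\mathbb E|\widehat d_{ij}-(\mu_i-\mu_j)|\le\eta/4\qquad(i,j\in S).$$
Its *cost* is $\eta$ times the number of pulls in $S$, plus the number of pulls outside $S$.

---

**Algorithm 1** Elimination by Comparisons

**Input:** a comparison routine and a final accuracy $\eta_*$. Stop whenever $T$ pulls have been made.

1. Set $S_1=V$ and $\eta_r=2^{-r}$.
2. For $r=1,2,\dots$, while $\eta_r\ge\eta_*$:
   - Let $L_r$ be the least odd integer that is at least $16\log(K\eta_r/\eta_*)$.
   - Run the routine $L_r$ times on $(S_r,\eta_r)$. Let $\bar d_{ij}$ be the median of the estimates.
   - Set $S_{r+1}=\{i\in S_r:\bar d_{ji}\le\eta_r\text{ for all }j\in S_r\}$. If this set is empty, keep $S_r$.
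3. Play any remaining arm until the end.

---

**Proposition 3** *Suppose that for every $S$ the cost is at most $h(\eta)=\sum_{m=1}^4c_m\eta^{-\beta_m}$, with $c_m\ge0$ and $\beta_m\ge1$. Then Algorithm 1 with $\eta_*=\max_m(c_m\log K/T)^{1/(\beta_m+1)}$ has regret $\lesssim T\eta_*$.*

Routines built from Section 3.1 attain the following bounds.

**Theorem 1** *For every $G$, $\epsilon\in(0,1]$ and $1\le\kappa\le K$,*
$$R^*_\kappa(G,T)=\Theta_G(T^e)\qquad\text{as }T\to\infty,$$
*where $e$ is given in Table 1. The lower bounds hold even for i.i.d. centered Gaussian shocks, with a variance depending on $T$.*

**Remark.** On a connected graph without leaves, the shock leaves the exponent $1/p$ unchanged when $\kappa\ge3$ and $\epsilon\le1/2$. For $\kappa=2$, the same holds when $\epsilon\le(\sqrt{13}-1)/6\approx0.434$. The exponent $3p/(5p-1)$ comes from balancing the bias in Proposition 2 against the error in Proposition 1(a). The theorem shows that no other method achieves a better balance on Type 3 graphs.

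**Theorem 2** *Let $G$ be connected with diameter at least three, let $\kappa\ge3$, and let $T\ge K^{q+1}$. Put*
$$\Phi=\alpha^{1/q}T^{1/p}+\rho^{1/3}T^{2/3}+\ell^{1/(q+1)}T^{q/(q+1)}.$$
*Then*
$$\Phi\ \lesssim\ R_\kappa^*(G,T)\ \lesssim\ (\log K)^{2/3}\big(\Phi+\sqrt{K^5T}\big).$$
*The term $\sqrt{K^5T}$ can be dropped when $T\ge K^{17}$. If instead $G$ has diameter at most two, the bounds hold for every $\kappa$, with $\Phi=\alpha^{1/q}T^{1/p}$ and without that term.*

**Remark.** Note that $q/(q+1)=p/(2p-1)$. The three terms of $\Phi$ pay for corrections at good arms, transport across the graph, and corrections at leaves. Long distances enter only through the second term, which does not depend on the tail index.

## 4 EXAMPLES

We illustrate the theorems with worked examples in place of simulations.

**Six arms.** Let $\epsilon=1/2$, so that the rate without a shock is $T^{2/3}$. The six-cycle is of Type 3. Its minimax regret has order $T^{3/4}$ under arbitrary dependence, $T^{9/13}$ under pairwise independence, and $T^{2/3}$ under three-wise independence. Deleting one edge gives a path, where the rate is $T^{3/4}$ even for fully independent arms.

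**A linked graph.** Join each vertex of a ten-cycle to its two nearest vertices on each side. The result has diameter three, and consecutive neighborhoods share four vertices. It is of Type 2, so pairwise independence gives the same exponent as full independence.

**Long cycles and paths.** For $K\ge6$, take $S$ to be two vertices at maximum distance. Let $f$ equal $1$ on the neighborhood of one and $0$ on that of the other, and interpolate linearly. Then $\mathcal E_u(f)\lesssim K^{-2}$ for all $u$, so $\rho\gtrsim K^2$. Lemma 1 below gives $\rho\le2K^2$. For independent arms and $T\ge K^{\max\{17,q+1\}}$, the minimax regret on the cycle is therefore
$$K^{1/q}T^{1/p}+(KT)^{2/3}$$
up to a factor $O((\log K)^{2/3})$. The path adds the single term $T^{p/(2p-1)}$, whose coefficient does not grow with its length.

## 5 CONCLUSION AND FUTURE WORK

With independent arms, a comparison need not pay for the heavy tails along its route, except at the neighbor of a leaf. Pairwise independence gives this saving in full on linked graphs, and at least in part on other connected leafless graphs. We have not determined the sharp dependence on the graph when $\kappa\le2$, or the minimax regret at short horizons. Adapting to an unknown $\kappa$ is also open.

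# Supplementary Material

## A PROOFS OF THE PROPOSITIONS

Write $\xi_i=Y_i-\mu_i$ and $U_i=e^{\iota sY_i}/\varphi_i(s)$ for $0\le s\le1/8$. Then $\mathbb EU_i=1$ and $|U_i|\le4/3$. The inequalities $|e^{\iota x}-1|^2\le2|x|^p$ and $|e^{\iota x}-1-\iota x|\le2|x|^p$ give
$$\mathbb E|e^{\iota s\xi_i}-1|^2\le2s^p,\qquad|\mathbb Ee^{\iota s\xi_i}-1|\le2s^p.\tag{5}$$

### A.1 PROOF OF PROPOSITION 1

Let $z$ be the average of $e^{\iota s(Y_j-Y_u)}$ before projection, and let $\varphi=\varphi_{ju}(s)$. By (5),
$$\mathbb E|z-\varphi|^2\le\tfrac1n\,\mathbb E|e^{\iota s\xi_j}-e^{\iota s\xi_u}|^2\le8s^p/n .$$
Projection onto $\mathbb D$ does not increase the distance to $\varphi$, and $\operatorname{Arg}$ is 2-Lipschitz on $\mathbb D$. Taking $s=\lambda$ and $s=2\lambda$ proves (a).

For (b), we have
$$|\operatorname{Arg}\widehat\varphi_{ju}(s)-\operatorname{Arg}\varphi-\operatorname{Im}(z/\varphi-1)|\lesssim|z-\varphi|^2 .$$
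Indeed, if $|z-\varphi|\le1/8$, then $z\in\mathbb D$ by (3), and this is Taylor's theorem. Otherwise it holds because the left side is bounded. These remainders form $\zeta'$, so $\mathbb E|\zeta'|\lesssim\|a\|_1/n$.

At each of the two frequencies, the linear part is the imaginary part of an average of $n$ copies of
$$\sum_{j\ne u}a_j(U_j\overline{U_u}-1)=\overline{U_u}\sum_{j\ne u}a_j(U_j-1)-a_u(\overline{U_u}-1).$$
The left side has mean zero. The variables $U_j-1$ are bounded and orthogonal, so the right side has second moment $\lesssim\|a\|_2^2$. ∎

### A.2 PROOF OF PROPOSITION 2

Let $J(s)=\operatorname{Re}\mathbb E[(Y_i-Y_k)U_i\overline{U_j}]$ be the population version of $\widehat J(s)$. The numerator of $\widehat J$ has expected error $\lesssim n^{-1/q}$ by (2), and its mean has modulus at most 3. The denominator has expected error at most $n^{-1/2}\le n^{-1/q}$ and modulus at least $1/2$. Hence $\mathbb E|\widehat J(s)-J(s)|\lesssim n^{-1/q}$ uniformly in $s$. By Fubini's theorem, replacing $\widehat J$ by $J$ changes $\widehat b_i$ by $\lesssim n^{-1/q}$ in expected absolute value.

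Pairwise independence gives
$$\operatorname{Re}\mathbb E[Y_iU_i\overline{U_j}]=\operatorname{Re}\frac{\varphi_i'(s)}{\iota\varphi_i(s)}=\psi_i'(s).$$
Thus $J(s)=\psi_i'(s)-\mu_k-\Gamma(s)$, where $\Gamma(s)=\operatorname{Re}\mathbb E[\xi_kU_i\overline{U_j}]$. Since $J(0)=\mu_i-\mu_k$,
$$J(0)-\frac1{3\lambda}\int_0^\lambda\big(4J(s)-J(2s)\big)ds=b_i+\frac1{3\lambda}\int_0^\lambda\big(4\Gamma(s)-\Gamma(2s)\big)ds .$$
If $\kappa\ge3$, then $\Gamma=0$ and we are done. For $\kappa=2$, it remains to show that $|4\Gamma(s)-\Gamma(2s)|\lesssim s^{2p-1}$.

Put $A=e^{\iota s\xi_i}-1$ and $B=e^{-\iota s\xi_j}-1$. By pairwise independence,
$$g(s):=\mathbb E[\xi_ke^{\iota s(\xi_i-\xi_j)}]=\mathbb E[\xi_kAB],\qquad|g(s)|\le2s\,\mathbb E|\xi_k|\,\mathbb E|\xi_i|\le2s .$$
Now $\Gamma(s)$ is the real part of $g(s)/(\mathbb Ee^{\iota s\xi_i}\,\mathbb Ee^{-\iota s\xi_j})$. By (3) and (5),
$$|\Gamma(s)-\operatorname{Re}g(s)|\lesssim s^{p+1}\le s^{2p-1}.$$
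Doubling $s$ replaces $A$ by $A(2+A)$ and $B$ by $B(2+B)$. Since $|2+A|\le2$,
$$|4g(s)-g(2s)|=\big|\mathbb E\big[\xi_kAB\big(2A+(2+A)B\big)\big]\big|\le2\,\mathbb E\big[|\xi_k|\,|A||B|\,(|A|+|B|)\big].$$

Let $x=s|\xi_k|$. Considering $x\le1$ and $x>1$ separately, and using $|B|\le2$, we get $x|B|\le2x^p+|B|^2$. This replaces a product of three variables by products of two. By pairwise independence and (5),
$$\mathbb E[x|B||A|^2]\le\big(2\mathbb Ex^p+\mathbb E|B|^2\big)\,\mathbb E|A|^2\le8s^{2p}.$$
The same bound holds with $A$ and $B$ exchanged. Therefore $|4g(s)-g(2s)|\le32s^{2p-1}$. ∎

### A.3 PROOF OF PROPOSITION 3

Call epoch $r$ successful if all its medians have error at most $\eta_r$. By Markov's inequality, each estimate has error above $\eta_r$ with probability at most $1/4$. By Hoeffding's inequality, the epoch fails with conditional probability at most $K^2e^{-L_r/8}\le(\eta_*/\eta_r)^2$.

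If all epochs before $r$ succeed, then $S_r$ contains an optimal arm and all its gaps are at most $4\eta_r$. The active sets are nested. So if the first failure is in epoch $r$, all later pulls of active arms contribute at most $4T\eta_r$. In expectation, these contributions total at most $\sum_r4T\eta_*^2/\eta_r\le8T\eta_*$. If no epoch fails, Step 3 contributes at most $4T\eta_*$.

All other pulls, including every pull outside the current active set, contribute at most $4\sum_rL_rh(\eta_r)$. Since $\beta_m\ge1$, we have $h(\eta_r)\le(\eta_*/\eta_r)h(\eta_*)$. The sum is therefore $\lesssim h(\eta_*)\log K\le4T\eta_*$. ∎

## B UPPER BOUNDS

Below, "order $n$ pulls" means $\lceil Cn\rceil$ pulls, with $C$ large enough to make the total expected error at most $\eta/4$. In B.2–B.4, $C$ may depend on $G$. In each case the regret bound follows from Proposition 3.

### B.1 DIAMETER AT MOST TWO

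Choose a maximal independent set $I$ of the subgraph induced by $S$. Make order $\eta^{-q}$ pulls of each of its vertices. For $i,j\in S$, there are $u,u'\in I$ with $i\in N(u)$ and $j\in N(u')$, and there is $k\in N(u)\cap N(u')$. Estimate $\mu_i-\mu_k$ and $\mu_k-\mu_j$ by (2), and add. The cost is $\lesssim\alpha\eta^{1-q}$, so the regret is $\lesssim(\alpha\log K)^{1/q}T^{1/p}$.

### B.2 CONNECTED GRAPHS WITH ARBITRARY DEPENDENCE

Make order $\eta^{-q}$ pulls of every vertex, and add the estimates (2) along paths. The cost is $O_G(\eta^{-q})$, so the regret is $O_G(T^{p/(2p-1)})$.

### B.3 TYPE 2 WITH PAIRWISE INDEPENDENCE

Make order $\eta^{-q}$ pulls of each vertex of $S$, and order $\eta^{-2}$ pulls of every vertex. Pairs in $S$ that are not far are compared through a vertex of $N(i)\cap N(j)$.

For a far pair, take a path $i=u_0,\dots,u_n=j$ in the overlap graph and triples $A_r\subseteq N(u_{r-1})\cap N(u_r)$. Then
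$$\mu_i-\mu_j=\mathbb E[Y_i-m_{A_1}]+\sum_{r=1}^{n-1}\mathbb E[m_{A_r}-m_{A_{r+1}}]+\mathbb E[m_{A_n}-Y_j].$$
The bracketed variables are unaffected by the shock and are observed at $u_0,\dots,u_n$, respectively. The two outer ones satisfy (2). The inner ones have bounded variance by (4). Sample averages thus give a routine of cost $O_G(\eta^{1-q}+\eta^{-2})$, and the regret is $O_G(T^{1/p}+T^{2/3})$.

### B.4 TYPE 3 WITH PAIRWISE INDEPENDENCE

Take $\lambda=(c\eta)^{1/(2p-1)}$ for a small constant $c$. Every neighborhood has at least three vertices. By Proposition 2, order $\eta^{-q}$ pulls of each $i\in S$ estimate $b_i$.

By Proposition 1(a), order $\lambda^{p-2}\eta^{-2}$ pulls of every vertex estimate all $\theta_i-\theta_j$, by summation along paths. This number is $O_G(\eta^{-3p/(2p-1)})$. The cost is $O_G(\eta^{1-q}+\eta^{-3p/(2p-1)})$, so the regret is $O_G(T^{1/p}+T^{3p/(5p-1)})$.

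### B.5 CONNECTED GRAPHS WITH THREE-WISE INDEPENDENCE

**Lemma 1** *Let $G$ be connected. Then $\rho\le2K^2$, and $\rho\ge4/K$ if there is a far pair. Moreover, let $w$ attain $\rho(S)$, and put $W_u=2w_u+16K^4\mathbb 1\{u\in S\}$. For all $i,j\in S$, there are zero-sum vectors $a^u$ supported on $N(u)$, with $a^u=0$ when $W_u=0$, such that*
$$\sum_ua^u=e_i-e_j,\qquad\sum_{u:W_u>0}\|a^u\|_2^2/W_u\le1 .$$

*Proof.* If $a,b\in N(u)$, then $(f_a-f_b)^2\le2\mathcal E_u(f)$. Cauchy–Schwarz along a path shows that $w\equiv2K$ satisfies (1), so $\rho\le2K^2$. For a far pair $S=\{i,j\}$, the function $f=\mathbb 1_{N(i)}$ is admissible in (1) and has $\mathcal E_u(f)\le K/4$ for all $u$. Hence $\rho\ge4/K$.

Consider the equivalence relation on $V$ generated by lying together in some $N(u)$ with $u\in S$. Given any $f$, let $f'$ take on each class the value of $f$ at one representative. Then $f'$ is admissible in (1). Cauchy–Schwarz along a shortest chain of neighborhoods shows that $d=\|f-f'\|_\infty$ satisfies $d^2\le2K\sum_{u\in S}\mathcal E_u(f)$.

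The map $f\mapsto(\sum_uw_u\mathcal E_u(f))^{1/2}$ is a seminorm, and $\mathcal E_u(f-f')\le Kd^2$. Applying (1) to $f'$ gives
$$|f_i-f_j|\le\Big(\sum_uw_u\mathcal E_u(f)\Big)^{1/2}+\big(2+\sqrt{2K^3}\big)d .$$
Since $(2+\sqrt{2K^3})^2\le4K^3$, we obtain $(f_i-f_j)^2\le\sum_uW_u\mathcal E_u(f)$ for every $f$.

Let $\Pi_u$ be the orthogonal projection onto the zero-sum vectors supported on $N(u)$. Then $\mathcal E_u(f)=\|\Pi_uf\|_2^2$. With $\Lambda=\sum_uW_u\Pi_u$, we have shown that $\langle e_i-e_j,f\rangle^2\le f^\top\Lambda f$. Thus $e_i-e_j$ is orthogonal to $\ker\Lambda$, and equals $\Lambda g$ for some $g$. Taking $f=g$ gives $g^\top\Lambda g\le1$. The vectors $a^u=W_u\Pi_ug$ have the required properties. ∎

The routine uses $\lambda=1/16$ and has two parts.

**Correction.** A covering problem with at most $K$ constraints has an integral solution within a factor $1+\log K$ of its fractional optimum [Lovász, 1975]. So there is a set $D$ with $|D|\le(1+\log K)\ell$ that meets $N(k)$ for every support $k$. Replacing each leaf in $D$ by its support, we may assume that $D$ contains no leaf. Let $I$ be as in B.1, and make order $\eta^{-q}$ pulls of each vertex of $I\cup D$.

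For $i\in S$, choose $u\in I$ with $i\in N(u)$. If $u$ is not a leaf, Proposition 2 estimates $b_i$. If $u$ is a leaf with support $k$, then $i\in\{u,k\}$, and the pulls in $D$ estimate $b_k$. Furthermore,
$$b_u=b_k+(\mu_u-\mu_k)-(\theta_u-\theta_k),$$
and the pulls of $u$ estimate both brackets, by (2) and Proposition 1(a).

**Transport.** Pull each $u$ another $n_u=\lceil C(W_u\eta^{-2}+K^3)\rceil$ times, and estimate $\theta_i-\theta_j$ by $\sum_u\sum_{k\in N(u)\setminus\{u\}}a^u_k\widehat\theta_{ku}$. Samples at different vertices are independent. By Proposition 1(b), the expected error is
$$\lesssim\Big(\sum_u\frac{\|a^u\|_2^2}{n_u}\Big)^{1/2}+\sum_u\frac{\|a^u\|_1}{n_u}\le\frac\eta{\sqrt C}+\frac\eta{2C}.$$
Here we used $\|a^u\|_1\le\sqrt{KW_u}$ and $n_u\ge2C\sqrt{W_uK^3}/\eta$.

Combining the two parts estimates $\mu_i-\mu_j$ at cost
$$\lesssim\alpha\eta^{1-q}+\rho\eta^{-2}+\ell(\log K)\eta^{-q}+K^5\eta^{-1}.$$
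This proves the upper bound of Theorem 2. If $T\ge K^{17}$, then $\rho\ge4/K$ gives $\sqrt{K^5T}\le\rho^{1/3}T^{2/3}$. Since $\ell=0$ for Types 2 and 3, and regret never exceeds $T$, all upper bounds of Theorem 1 follow as well.

## C LOWER BOUNDS

### C.1 REDUCTION AND TESTING

In the *difference game*, pulling $u$ reveals only $O_u=(Y_j-Y_u)_{j\in N(u)}$. A policy for the original game can be run in the difference game by adding a fresh $\mathcal N(0,\tau^2)$ variable to all coordinates of $O_u$.

Compare this with the original game under i.i.d. $\mathcal N(0,\tau^2)$ shocks. Given $Y$, the two observations are within total variation $|Y_u|/\tau$. The histories are therefore within $2T/\tau$, and the regrets within $2T^2/\tau$. Since $\tau$ can be arbitrarily large, it suffices to prove lower bounds in the difference game.

Fix a policy in that game, and let $R$ be its worst-case regret over $\mathcal P_\kappa$. Assume $T\ge K^{q+1}$. Each construction below chooses a set $S$, and defines $\bar\mu=1/2$ on $S$ and $\bar\mu=1/4$ elsewhere. It also chooses a reference law $P^0$ under which all arms outside $S$ have gap at least $1/4$. The expected numbers of pulls $n_u$ under $P^0$ then satisfy
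$$\sum_{u\notin S}n_u\le4R.\tag{6}$$

**Lemma 2** *Let $P^\pm\in\mathcal P_\kappa$ have means $\bar\mu\pm\delta f$, where $\delta\le1/4$, $f\in[0,1]^V$, and $f_i=1$, $f_j=0$ for some $i,j\in S$. Let $\mathrm{KL}_u^\pm$ be the divergence $\mathrm{KL}(P^0\|P^\pm)$ between the laws of $O_u$. If $\sum_un_u\mathrm{KL}^\pm_u\le1/8$ for both signs, then $R\ge\delta T/4$.*

*Proof.* By the chain rule and Pinsker's inequality, the histories under $P^+$ and $P^-$ are each within total variation $1/4$ of the history under $P^0$. Comparing any arm $u$ with $i$ under $P^+$ and with $j$ under $P^-$ gives $\Delta_u^++\Delta_u^-\ge\delta$. Put $F=\sum_t\min\{\Delta^+_{I_t},\delta\}\in[0,\delta T]$. Then
$$2R\ge\mathbb E^+F+\delta T-\mathbb E^-F\ge\delta T/2.\qquad∎$$

We use a Poisson version of the rare-spike laws of Bubeck et al. [2013]. For $\pi\in(0,1]$, put $M=(8\pi)^{-1/p}$. For $|r|\le1/2$, let $\nu_r$ be the law of $M(A-B)$, where $A,B$ are independent Poisson variables with means $(1+r)\pi/2$ and $(1-r)\pi/2$.

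Since $A-B$ is an integer, $\mathbb E|A-B|^p\le\mathbb E(A-B)^2\le2\pi$. So $\nu_r$ has raw $p$-th moment at most $1/4$, and central $p$-th moment at most $1$. The means of $\nu_{\pm1/2}$ are $\pm\delta$, where
$$\delta=\pi M/2\in[\pi^{1/q}/16,\ 1/4].$$
Comparing the laws of $(A,B)$ gives $\mathrm{KL}(\nu_0\|\nu_{\pm1/2})\le\frac\pi2\log\frac43\le\frac\pi4$.

### C.2 THE INDEPENDENCE NUMBER

Let $S$ be a maximum independent set if $\alpha\ge2$, and any two vertices otherwise. Write $a=|S|$. Under $P^0$, let the $Y_u-\bar\mu_u$ be independent with law $\nu_0$, where $\pi=a/(12T)$. Choose $i\in S$ minimizing $n_i$. Obtain $P^\pm$ by using $\nu_{\pm1/2}$ at $i$.

If $R\le T/a$, then by (6) the expected number of rounds in which $i$ is observed is at most $2T/a+4R\le6T/a$. The total divergence is at most $1/8$, so Lemma 2 gives $R\gtrsim a^{1/q}T^{1/p}$. Otherwise $R>T/a\ge a^{1/q}T^{1/p}$. Thus $R\gtrsim\alpha^{1/q}T^{1/p}$ for every $G$ and $\kappa$.

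### C.3 RESISTANCE AND DISCONNECTED GRAPHS

Let $G$ be connected with diameter at least three, and let $S$ attain $\rho>0$. Take $P^0=\mathcal N(\bar\mu,\mathrm{Id})$ and $\delta=(\rho/T)^{1/3}/4\le1/4$.

Suppose $R<\rho/(16\delta^2)$. By (6), the weights $w_u=4\delta^2n_u\mathbb 1\{u\notin S\}$ have sum less than $\rho$. They therefore violate (1) for some $i,j\in S$ and some admissible $f$. Normalize so that $f_i=1$ and $f_j=0$. Then clip $f$ to $[0,1]$, which increases no $\mathcal E_u(f)$.

Let $P^\pm=\mathcal N(\bar\mu\pm\delta f,\mathrm{Id})$. Observing $O_u$ is equivalent to observing $\Pi_uY$, so $\mathrm{KL}_u^\pm=\delta^2\mathcal E_u(f)/2$. This vanishes on $S$, and
$$\sum_un_u\mathrm{KL}_u^\pm=\tfrac18\sum_uw_u\mathcal E_u(f)<\tfrac18 .$$
Hence, for every $\kappa$,
$$R\ge\min\{\rho/(16\delta^2),\ \delta T/4\}\gtrsim\rho^{1/3}T^{2/3}.$$

If $G$ is disconnected, use the same Gaussian laws with $S=V$, $\delta=1/4$, and $f$ the indicator of a component. All divergences vanish, so $R\ge T/16$.

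### C.4 LEAVES

Let $G$ be of Type 4. Form $S$ by taking one leaf at each support. If there is only one support, add a vertex far from the chosen leaf. The elements of $S$ are pairwise far. Under $P^0$, let the $Y_u-\bar\mu_u$ be independent with law $\nu_0$, where $\pi=(\ell/T)^{q/(q+1)}$.

By (6) and the definition of $\ell$, some support $k$ satisfies $\sum_{u\in N(k)\setminus S}n_u\le4R/\ell$. Let $i$ be its chosen leaf. Obtain $P^\pm$ by using $\nu_{\pm1/2}$ at both $i$ and $k$, keeping all arms independent. The random part of $Y_k-Y_i$ is
$$M\big[(A_k+B_i)-(B_k+A_i)\big].$$
The two sums in parentheses are independent Poisson variables of mean $\pi$, whatever the value of $r$. Thus $\mathrm{KL}_i^\pm=0$.

The other vertices of $S$, and the vertices outside $N(k)$, observe neither $i$ nor $k$. The remaining divergences are at most $\pi/2$. The total is therefore at most $2\pi R/\ell$. For every $\kappa$, Lemma 2 gives
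$$R\ge\min\{\ell/(16\pi),\ \delta T/4\}\gtrsim\ell^{1/(q+1)}T^{q/(q+1)}.$$
Together with C.2 and C.3, this completes the proof of Theorem 2. ∎

### C.5 ARBITRARY DEPENDENCE

Let $\kappa=1$, and let $S=\{i,j\}$ be a far pair. Take $Y=\bar\mu+W\mathbb 1_{N(i)}$, where the scalar $W$ has law $\nu_0$ under $P^0$ and $\nu_{\pm1/2}$ under $P^\pm$. The divergences vanish at $i$ and $j$, and are at most $\pi/4$ elsewhere. With $\pi=T^{-q/(q+1)}$, (6) and Lemma 2 give
$$R\ge\min\{1/(8\pi),\ \delta T/4\}\gtrsim T^{p/(2p-1)}.$$

### C.6 PAIRWISE INDEPENDENCE

Let $\kappa=2$, and suppose that $G$ is not linked. Constants in this subsection may depend on $G$. Choose a far pair $S=\{i,j\}$ in different components of the overlap graph. Let $\mathcal C$ be the component of $i$, and put $f=\mathbb 1_{N(i)}$. Call a set *covered* if it lies in $N(u)$ for some $u\in\mathcal C$. If $u\notin\mathcal C$, then no subset of $N(u)$ with at least three elements is covered.

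**Coordinates.** For $x\in\{-1,0,1\}^V$, let $|x|$ be the number of nonzero entries. Write $y\succeq x$ if $y$ agrees with $x$ on those entries. For a signed measure $Q$ on this set, put $Q[x]=\sum_{y\succeq x}Q(y)$. Inclusion–exclusion gives
$$Q(x)=\sum_{y\succeq x}(-1)^{|y|-|x|}Q[y].\tag{7}$$
So any array $Q[\cdot]$ defines a signed measure. Its marginal on a set $N$ is given by the same formula, restricted to vectors that vanish outside $N$.

**An invisible perturbation.** Let $\mathcal U^+$ and $\mathcal U^-$ be uniform on $\{0,1\}^V$ and $\{-1,0\}^V$. Let $\mathcal D^+$ and $\mathcal D^-$ be the point masses at $\mathbf 1$ and $-\mathbf 1$. For small $\pi>0$, define
$$H=(4-8\pi)(\mathcal U^+-\mathcal U^-)-(1-4\pi)(\mathcal D^+-\mathcal D^-).$$
In each difference, the two measures are translates of one another along $\mathbf 1$. Hence the image of $H$ under any function of coordinate differences is zero.

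For nonempty $B\subseteq V$,
$$H[\pm\mathbb 1_B]=\pm\big((4-8\pi)2^{-|B|}-1+4\pi\big).$$
This equals $\pm1$ for $|B|=1$ and $\pm2\pi$ for $|B|=2$. Also, $H[x]=0$ if $x=0$ or if $x$ has entries of both signs.

**The two laws.** Define $Q_\gamma$ by
$$Q_\gamma[x]=\begin{cases}\prod_{a:x_a\ne0}(\pi+\gamma x_af_a),&|x|\le2,\\[3pt]
3^{-|x|}\pi^2+\gamma H[x]\,\mathbb 1\{\{a:x_a\neq0\}\text{ is covered}\},&|x|\ge3.\end{cases}$$
Its total mass is $Q_\gamma[0]=1$. At $\gamma=0$, the point masses are as follows.

- If $|x|\ge3$, then $Q_0(x)=3^{-K}\pi^2$.
- If $|x|=2$, then $8\pi^2/9\le Q_0(x)\le\pi^2$.
- If $|x|=1$, then $Q_0(x)=\pi-O(\pi^2)$.
- Finally, $Q_0(0)=1-O(\pi)$.

By (7), $Q_{\pm\gamma}(x)=Q_0(x)+O(\gamma)$. Take $\gamma=c\pi^2$ for a small constant $c>0$. For small $\pi$, both $Q_{\pm\gamma}$ are then probability measures, with
$$Q_{\pm\gamma}(x)\gtrsim_G\pi^{\min\{|x|,2\}}.\tag{8}$$
Their coordinates are pairwise independent, by the product form for $|x|\le2$.

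Let $P^\pm$ be the law of $\bar\mu+M\omega$, where $\omega\sim Q_{\pm\gamma}$ and $M=(8\pi)^{-1/p}$. We have $\mathbb E|M\omega_a|^p=1/4$. The means are $\bar\mu\pm\delta f$, where $\delta=2\gamma M=\Theta_G(\pi^{2-1/p})$. Thus $P^\pm\in\mathcal P_2$ and $\delta\le1/4$ for small $\pi$. Take $P^0=P^+$. Arms outside $S$ have gap at least $1/4$ under this law, so (6) applies.

**Divergences.** Let $F_u$ be the marginal on $N(u)$ of the signed measure
$$Q_\gamma-Q_{-\gamma}-2\gamma H\,\mathbb 1\{u\in\mathcal C\}.$$
Since $H$ is invisible in differences, the laws of $O_u$ under $P^+$ and $P^-$ differ by the image of $F_u$. For vectors with nonzero entries at $\{a\}$ or at $\{a,b\}$, respectively,
$$(Q_\gamma-Q_{-\gamma})[x]=2\gamma x_af_a,\qquad(Q_\gamma-Q_{-\gamma})[x]=2\pi\gamma(x_af_a+x_bf_b).\tag{9}$$

For $|x|\ge3$, we have $F_u[x]=0$ for every $u$. Indeed, if $u\in\mathcal C$, every subset of $N(u)$ is covered and the $H$ terms cancel. If $u\notin\mathcal C$, no subset of that size is covered.

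On $N(i)$ we have $f=1$, so (9) equals $2\gamma H[x]$. On $N(j)$ we have $f=0$, and $j\notin\mathcal C$. As $F_u[0]=0$ always, it follows that $F_i=F_j=0$. Pulls of $i$ and $j$ therefore give no information.

For any other $u$, (7) and (9) give $F_u(x)=O(\gamma)$ for $|x|\le1$, $F_u(x)=O(\pi\gamma)$ for $|x|=2$, and $F_u(x)=0$ for $|x|\ge3$. Bound KL by the $\chi^2$ divergence, and apply Cauchy–Schwarz within each set of vectors that give the same observation. With $Q^u_{-\gamma}$ denoting the marginal of $Q_{-\gamma}$ on $N(u)$, (8) yields
$$\mathrm{KL}_u^-\le\sum_x\frac{F_u(x)^2}{Q^u_{-\gamma}(x)}=O_G\Big(\frac{\gamma^2}\pi+\frac{\pi^2\gamma^2}{\pi^2}\Big)=O_G(\pi^3).$$
Also $\mathrm{KL}_u^+=0$. By (6) and Lemma 2,
$$R\gtrsim_G\min\{\pi^{-3},\ T\pi^{2-1/p}\}.$$
Taking $\pi=T^{-p/(5p-1)}$ gives $R\gtrsim_GT^{3p/(5p-1)}$ for large $T$.

Each entry of Table 1 is the largest of the applicable lower bounds in C.2–C.6, and is attained in Section B. This completes the proof of Theorem 1. ∎
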